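\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\pt}{\widetilde{p}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rhomax}{\rho_{\sf max}}

\begin{document}
\title{The Radius of Convergence of Gradient Descent-Ascent for Training Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative Adversarial Networks (GANs) are trained by gradient descent-ascent (GDA), whose behavior is mostly understood through linearization. For a kernel discriminator, Becker, Pandit, Rangan and Fletcher computed the rate at which equally weighted generated points approach an isolated true point, provided that they start in an unspecified neighborhood of it. We analyze the nonlinear iteration itself, for the Gaussian kernel and arbitrary weights. Under explicit bounds on the step sizes, and with no bound on their ratio, GDA converges from a ball of radius $R\sigma$. Here $\sigma$ is the kernel width and $R\ge1$ solves $Re^{-R^2/2}=Qe^{-1/2}$, where $Q\le 1$ is the ratio of generated to true mass. The radius is sharp: from any larger ball a generated point can escape to infinity. The linearized rate holds asymptotically throughout the ball, and a non-asymptotic rate holds within one kernel width. We also replace the isolation assumption by a separation of order $\sigma$ times the square root of a logarithm, independent of the dimension.
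\end{abstract}

\section{Introduction}
A generative model learns from examples how to produce new samples of a signal. In a Generative Adversarial Network (GAN) \cite{goodfellow}, the \emph{generator} that produces the samples is guided by a \emph{discriminator} that tries to separate them from the data. The two are updated together by gradient descent-ascent (GDA).

Because the updates are simultaneous, the discriminator lags behind the generator. A generated sample responds to where the samples used to be, so it may overshoot, oscillate, or be driven away by its own past. The usual way to study these effects is to linearize GDA at an equilibrium. This gives precise rates, but it does not say how close to the equilibrium training has to start. The admissible neighborhood could shrink as the number of samples grows, or as the discriminator slows down.

In this work we determine that neighborhood for a Gaussian kernel discriminator. It contains a ball whose radius is at least one kernel width and depends only on the width and on a ratio of masses. No larger radius has this property.

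\subsection{Prior Work on Kernel GANs and Main Contributions}
Local stability of GANs was studied by linearization in \cite{nagarajan,mescheder}. Becker, Pandit, Rangan and Fletcher \cite{becker22} introduced the isolated points model and related stability to the excess of true over generated mass. Our starting point is their later result \cite[Theorem 1]{becker23}, which lists the eigenvalues of the linearized iteration for equal weights and hence gives the local rate.

General minimax theory does not identify a basin for this model. The analysis in \cite{li} is local, and the guarantee in \cite{lin} requires a slow generator and concerns stationarity only. Work on maximum mean discrepancy flows \cite{arbel,chizat}, on the one-dimensional landscape with trainable weights \cite{logarajah}, and on basins for spike estimation \cite{traonmilin} treats a pure minimization problem, in which there is no lagging discriminator.

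We strengthen \cite[Theorem 1]{becker23} in three ways.
\begin{itemize}
\item Theorem~\ref{thm:main} allows arbitrary weights and proves convergence of the nonlinear iteration from an explicit ball, with asymptotic and non-asymptotic rates.
\item Theorem~\ref{thm:sharp} shows that the radius is optimal for every nonnegative value of the excess mass.
\item Theorem~\ref{thm:full} removes the assumption that the kernel vanishes between different regions, which the Gaussian kernel never satisfies exactly.
\end{itemize}
The squared distance to the equilibrium is a classical Lyapunov function for GDA; see \cite{seung} for its history and \cite{nagarajan} for its use on linearized GANs. Our main idea is to replace its generator part by a logarithmic barrier at one kernel width, which gives the nonlinear terms a favorable sign. The escape mechanism in Theorem~\ref{thm:sharp} is the self-propulsion found in \cite{becker22}. There it is started by a specially chosen discriminator, far from all data. Here it has to start from the zero discriminator, just outside the critical ball.

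\section{Model}
We use the model of \cite{becker22,becker23}.

\subsection{Target and Generated Distributions}
The true and generated distributions are the probability measures
\[
\mathbb P_r=\sum_{i=1}^{N_r}p_i\delta_{x_i},\qquad \mathbb P_g=\sum_{j=1}^{N_g}\pt_j\delta_{\xt_j}
\]
on $\Real^d$. All weights are positive and fixed. The generator trains the locations $\Xt=(\xt_j)_j$.

\subsection{Kernel Discriminator and Minimax Formulation}
The discriminator $f$ lies in the reproducing kernel Hilbert space $\Hil$ of the Gaussian (RBF) kernel
\[
K(x,x')=\exp\big(-|x-x'|^2/(2\sigma^2)\big).
\]
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Hilbert norm. Given $\lambda>0$, the generator minimizes and the discriminator maximizes
\[
\mathsf L(f,\Xt)=\sum_ip_if(x_i)-\sum_j\pt_jf(\xt_j)-\tfrac\lambda2\|f\|^2 .
\]

\subsection{Training Dynamics of Gradient Descent-Ascent}
With step sizes $\eta_d,\eta_g>0$, simultaneous GDA is
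\begin{equation}\label{eq:gda}
\begin{aligned}
f^{t+1}&=(1-\lambda\eta_d)f^t+\eta_d\Big(\sum_ip_iK(\cdot,x_i)-\sum_j\pt_jK(\cdot,\xt_j^t)\Big),\\
\xt_j^{t+1}&=\xt_j^t+\eta_g\pt_j\nabla f^t(\xt_j^t).
\end{aligned}
\end{equation}
All trajectories in this paper start from $f^0=0$, as in \cite[Lemma 1]{becker23}.

\section{Convergence around True Samples}

\subsection{Isolated Points Model}
The isolated points model attaches to a true point $x_i$ a nonempty set $\Ni$ of generated points, and discards their interaction with all other points. This leaves the \emph{local system}
\begin{equation}\label{eq:local}
\begin{aligned}
f^{t+1}&=(1-\lambda\eta_d)f^t+\eta_d\Big(p_iK(\cdot,x_i)-\sum_{j\in\Ni}\pt_jK(\cdot,\xt_j^t)\Big),\\
\xt_j^{t+1}&=\xt_j^t+\eta_g\pt_j\nabla f^t(\xt_j^t),\qquad j\in\Ni,
\end{aligned}
\end{equation}
which we regard as an iteration on $\Hil\times(\Real^d)^{\Ni}$. The excess mass is $\Delta_i=p_i-\sum_{j\in\Ni}\pt_j$. The system has the equilibrium
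\[
f^*=(\Delta_i/\lambda)K(\cdot,x_i),\qquad \xt_j^*=x_i\quad(j\in\Ni).
\]
Let $J^*$ be the Jacobian of the update at this equilibrium, and let $\rhomax$ be its spectral radius.

\subsection{Main result}
Define
\[
\mu=\frac{\eta_g}{\eta_d},\qquad a=\lambda,\qquad b_j=\frac{\mu\pt_j\Delta_i}{\lambda\sigma^2},\qquad \theta=\eta_d\min\Big\{a,\min_{j\in\Ni}b_j\Big\}.
\]
For $\Delta_i\ge0$, let $R_i$ be the unique solution of
\begin{equation}\label{eq:radius}
R_i\,e^{-R_i^2/2}=\Big(1-\frac{\Delta_i}{p_i}\Big)e^{-1/2},\qquad R_i\ge1 .
\end{equation}
Our condition on the step sizes is
\begin{equation}\label{eq:step}
\eta_d\le\frac1\lambda,\qquad \eta_g\le\frac{\lambda\sigma^2}{4p_i\pt_j}\quad\text{for all }j\in\Ni .
\end{equation}

\begin{theorem}\label{thm:main}
Consider the local system \eqref{eq:local} in any dimension, with any number of generated points and arbitrary weights.
\begin{enumerate}
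\item[(a)] The spectrum of $J^*$ consists of the numbers $1-\eta_d\nu$, where $\nu=a$ or $\nu$ is a root of
\[
\chi(\nu)=(\nu-a)\prod_{j\in\Ni}(\nu-b_j)+\frac{\mu}{\sigma^2}\sum_{j\in\Ni}\pt_j^{\,2}\prod_{l\in\Ni\setminus\{j\}}(\nu-b_l).
\]
\end{enumerate}
Suppose in addition that $\Delta_i\ge0$, that \eqref{eq:step} holds, and that $|\xt_j^0-x_i|\le R_i\sigma$ for all $j\in\Ni$.
\begin{enumerate}
\item[(b)] The iteration converges: $f^t\to f^*$ in $\Hil$, and $\xt_j^t\to x_i$ for every $j\in\Ni$.
\item[(c)] If $\Delta_i>0$ or $|\Ni|=1$, then $\rhomax<1$, and for every $\rho>\rhomax$,
\[
\|f^t-f^*\|+\sum_{j\in\Ni}|\xt_j^t-x_i|=O(\rho^t)\qquad(t\to\infty).
\]
\item[(d)] If $|\xt_j^0-x_i|<\sigma$ for all $j\in\Ni$, then for every $t\ge0$,
\begin{equation}\label{eq:rate}
\sum_{j\in\Ni}\frac{|\xt_j^t-x_i|^2}{\sigma^2}\le e^{(1-\theta t)/8}\sum_{j\in\Ni}\log\frac{\sigma^2}{\sigma^2-|\xt_j^0-x_i|^2}.
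\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. When all weights equal $\pt$, all $b_j$ equal a common value $b$, and
\[
\chi(\nu)=(\nu-b)^{|\Ni|-1}\big(\nu^2-(a+b)\nu+c\big),\qquad c=\mu\pt p_i/\sigma^2.
\]
Part (a) is then \cite[Theorem 1]{becker23}. That part is a short computation, which could also be based on \cite[Lemma 4]{becker22}. It uses only the derivatives of $K$ at $(x_i,x_i)$ that are prescribed in \cite{becker23}, so it holds for all kernels allowed there. The substance of the theorem is in (b)--(d). Part (b) includes the case $\Delta_i=0$, $|\Ni|>1$, where $J^*$ has the eigenvalue $1$ and linearization is inconclusive.

The radius $R_i\sigma$ does not depend on the dimension, the number of points, the regularization or the step sizes. It is the largest radius with this property.

\begin{theorem}[Sharpness of the radius]\label{thm:sharp}
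Fix $d$, $\sigma$, $\lambda$, $p_i$, an excess mass $\Delta_i\in[0,p_i)$, and any $R>R_i$. There are finitely many weights with sum $p_i-\Delta_i$, step sizes satisfying \eqref{eq:step}, and initial points with $|\xt_j^0-x_i|\le R\sigma$, such that under \eqref{eq:local} some generated point satisfies
\[
\liminf_{t\to\infty}|\xt_j^t-x_i|/t>0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The example uses unequal weights and a slow discriminator. For a particular choice of weights and step sizes, the basin may be larger than the ball.

\subsection{Selecting the step size}
The sufficient condition for \emph{local} stability in \cite{becker23} is $\eta_d<2/\lambda$ and $\eta_g<\lambda\sigma^2$. Suppose $p_i\le1/2$, which holds for all but at most one true point. Then $\Delta_i\ge0$ gives $4p_i\pt_j\le1$. So the same range of $\eta_g$, with half the range of $\eta_d$, gives convergence from the whole ball. Since $\eta_d$ may be arbitrarily small, the ratio $\mu$ is unrestricted.

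\begin{remark}
The bound on $\eta_g$ in \eqref{eq:step} is within a factor of $4$ of the best bound of its form. If $|\Ni|=1$ and $\Delta_i=0$, the two eigenvalues given by $\chi$ have product $1-\lambda\eta_d+\eta_d\eta_gp_i^2/\sigma^2$. Hence $\rhomax\ge1$ once $\eta_g\ge\lambda\sigma^2/p_i^2$.
\end{remark}

\subsection{Removing the isolation assumption}
We now return to the full system \eqref{eq:gda}, in which all points interact. Set $\Ni=\{j:|\xt_j^0-x_i|\le\sigma\}$, and define $\Delta_i$ and $\theta$ as before. For $\tau\in(0,1/4]$, call the index $i$ \emph{$\tau$-regular} if $\Ni$ is nonempty, \eqref{eq:step} holds, and
\[
\min\Big\{\lambda\eta_d,\ \pt_j,\ \frac{\eta_gp_i\pt_j}{\lambda\sigma^2}\Big\}\ge\tau\qquad\text{for all }j\in\Ni .
\]

\begin{theorem}\label{thm:full}
There is a universal constant $C$ such that the following hold for \eqref{eq:gda} whenever $D\ge C\sqrt{\log(1/\tau)}$.
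\begin{enumerate}
\item[(a)] Let $i$ be $\tau$-regular with $\Delta_i>0$. Suppose that the other true points, and the generated points outside $\Ni$, remain at distance at least $D\sigma$ from $x_i$. Then for all $t$,
\[
\sum_{j\in\Ni}|\xt_j^t-x_i|^2\le\sigma^2\tau^{-C}\big(e^{-\theta t/8}+\theta^{-1}e^{-D^2/4}\big).
\]
\item[(b)] Let every $i$ be $\tau$-regular with $\Delta_i=0$, and let the true points be at pairwise distance at least $D\sigma$. Then $f^t\to0$, and $\xt_j^t\to x_i$ for all $i$ and $j\in\Ni$. If moreover $N_g=N_r$, then for all $t$,
\[
\sum_i\sum_{j\in\Ni}|\xt_j^t-x_i|^2\le\sigma^2\tau^{-C}\exp(-\tau^Ct).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:full}. Part (b) is the case in which the GAN learns $\mathbb P_r$ exactly, and it assumes nothing about the trajectory after time zero. Its initial radius $\sigma$ is optimal, by Theorem~\ref{thm:sharp} with a single true point.

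\section{Convergence Rate and Kernel Width}
For two or more equally weighted points, $1-\theta$ is an eigenvalue of $J^*$. The exponent in \eqref{eq:rate} is therefore within a universal factor of the linearized one, although it applies from the first iteration.

\begin{remark}[Saturation]
If $\sigma\le\sqrt{\mu\Delta_i\min_j\pt_j}/\lambda$, then $\theta=\lambda\eta_d$ does not depend on $\sigma$. For equal weights this is the saturation threshold found in \cite{becker23} for the linearized system with small steps. Narrowing the kernel below it leaves the guaranteed rate unchanged and shrinks the guaranteed basin in proportion to $\sigma$.
\end{remark}

Excess mass enlarges the basin quickly. Equation \eqref{eq:radius} gives $R_i=1+\sqrt{\Delta_i/p_i}+O(\Delta_i/p_i)$ as $\Delta_i\to0$, and $R_i\to\infty$ as $\Delta_i\to p_i$. For the masses $p_i=1$ and $\pt=0.8$ used in the phase diagram of \cite{becker23}, the radius is about $1.5\sigma$.

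Theorem~\ref{thm:full} also gives a range of safe kernel widths. Take $N\ge4$ true points and $N$ generated points with uniform weights, and the largest steps allowed by \eqref{eq:step}, so that $\tau=1/N$. GDA recovers the target at a geometric rate, in every dimension, if
\[
\max_i|\xt_i^0-x_i|\ \le\ \sigma\ \le\ \frac{\min_{i\ne l}|x_i-x_l|}{C\sqrt{\log N}} .
\]

\section{Conclusion}
For a Gaussian kernel discriminator, GDA converges from a ball of explicit and optimal radius around a true point. This holds for arbitrary weights and any ratio of step sizes, and the result extends to well separated points that still interact. We have not determined the best constants in \eqref{eq:step}. Our nonlinear argument uses the Gaussian form of the kernel, and the corresponding radius for other kernels remains open.

\begin{thebibliography}{12}
\bibitem{arbel} M.~Arbel, A.~Korba, A.~Salim, and A.~Gretton. Maximum mean discrepancy gradient flow. \emph{NeurIPS}, 2019.
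\bibitem{becker22} E.~Becker, P.~Pandit, S.~Rangan, and A.~K. Fletcher. Instability and local minima in GAN training with kernel discriminators. \emph{NeurIPS}, 2022. arXiv:2208.09938.
\bibitem{becker23} E.~Becker, P.~Pandit, S.~Rangan, and A.~K. Fletcher. Local convergence of gradient descent-ascent for training generative adversarial networks. arXiv:2305.08277, 2023.
\bibitem{chizat} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
\bibitem{goodfellow} I.~Goodfellow et al. Generative adversarial nets. \emph{NeurIPS}, 2014.
\bibitem{li} H.~Li, F.~Farnia, S.~Das, and A.~Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. arXiv:2207.00957, 2022.
\bibitem{lin} T.~Lin, C.~Jin, and M.~I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020.
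\bibitem{logarajah} T.~J. Logarajah, J.~Knoblauch, and L.~Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.
\bibitem{mescheder} L.~Mescheder, A.~Geiger, and S.~Nowozin. Which training methods for GANs do actually converge? \emph{ICML}, 2018.
\bibitem{nagarajan} V.~Nagarajan and J.~Z. Kolter. Gradient descent GAN optimization is locally stable. \emph{NeurIPS}, 2017.
\bibitem{seung} H.~S. Seung. Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation. arXiv:1903.02536, 2019.
\bibitem{traonmilin} Y.~Traonmilin and J.-F. Aujol. The basins of attraction of the global minimizers of the non-convex sparse spike estimation problem. arXiv:1811.12000, 2018.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Normalization}
Sums over $j$ run over $\Ni$. Put $y_j^t=(\xt_j^t-x_i)/\sigma$ and $F^t(y)=\lambda f^t(x_i+\sigma y)/p_i$, and set
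\[
q_j=\frac{\pt_j}{p_i},\quad Q=\sum_jq_j,\quad \kappa=1-Q,\quad \eps=\lambda\eta_d,\quad\beta=1-\eps,\quad h=\frac{\eta_gp_i^2}{\lambda\sigma^2},\quad\gamma_j=hq_j .
\]
With $k(y)=e^{-|y|^2/2}$, the system \eqref{eq:local} becomes
\begin{equation}\label{eq:norm}
F^{t+1}=\beta F^t+\eps\Big(k-\sum_jq_jk(\cdot-y_j^t)\Big),\qquad y_j^{t+1}=y_j^t+\gamma_j\nabla F^t(y_j^t).
\end{equation}
Condition \eqref{eq:step} says that $\eps\le1$ and $\gamma_j\le1/4$. Also $\eta_db_j=\kappa\gamma_j$, so $\theta=\min\{\eps,\kappa\min_j\gamma_j\}$ when $\kappa\ge0$.

From now on $\Hil$ is the space of the kernel $k(y-z)$. We have $\|k(\cdot-y)-k(\cdot-z)\|^2=2(1-k(y-z))\le|y-z|^2$. Hence $|g(y)|\le\|g\|$ and $|\nabla g(y)|\le\|g\|$ for all $g\in\Hil$.

\subsection{The spectrum: part (a)}
The map $y\mapsto k(\cdot-y)$ is smooth into $\Hil$, so the update \eqref{eq:norm} is smooth. Let $\phi_1,\dots,\phi_d\in\Hil$ be the partial derivatives of this map at $0$. They are orthonormal, and $\langle g,\phi_l\rangle=\partial_lg(0)$. Since $\nabla^2k(0)=-I$, the Jacobian at the equilibrium $(\kappa k,0)$ acts on a perturbation $(g,(y_j)_j)$ by
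\[
g\mapsto\beta g-\eps\sum_{j}\sum_{l=1}^dq_jy_{jl}\phi_l,\qquad y_j\mapsto(1-\kappa\gamma_j)y_j+\gamma_j\nabla g(0).
\]
It is thus the direct sum of $\beta I$, acting on the orthogonal complement of the $\phi_l$, and $d$ copies of
\[
A=\begin{pmatrix}\beta&-\eps q^{\top}\\ hq&I-\kappa\,\mathrm{diag}(\gamma_j)\end{pmatrix}.
\]
We have $\beta=1-\eta_da$ and $\eps hq_j^2=\eta_d^2\mu\pt_j^{\,2}/\sigma^2$. Taking a Schur complement gives $\det(A-(1-\eta_d\nu)I)=\eta_d^{|\Ni|+1}\chi(\nu)$. This proves (a).

\subsection{Confinement}
For the rest of the paper assume $\kappa\ge0$, $\eps\le1$ and $\gamma_j\le1/4$. Let $w(y)=yk(y)=-\nabla k(y)$ and $W(r)=re^{-r^2/2}$. The function $W$ increases on $[0,1]$, decreases on $[1,\infty)$, and satisfies $W'\le1$. Equation \eqref{eq:radius} reads $W(R_i)=QW(1)$.

Put $\alpha_t=1-\beta^t$ and $\kappa_t=\kappa\alpha_t$, with $\beta^0=1$. The past positions of the generated points define a nonnegative measure of mass $\alpha_tQ$,
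\[
\pi^t=\eps\sum_{l=1}^t\beta^{l-1}\sum_jq_j\delta_{y_j^{t-l}} .
\]
Define
\[
g_z=k-k(\cdot-z),\qquad g^t=\int g_z\,d\pi^t(z),\qquad u^t=\sum_jq_j\,g_{y_j^t}.
\]
Since $F^0=0$, we have $y_j^1=y_j^0$ and
\begin{equation}\label{eq:rep}
F^t=\kappa_tk+g^t,\qquad g^{t+1}=\beta g^t+\eps u^t,\qquad \nabla F^t(y)=-\alpha_tw(y)+\int w(y-z)\,d\pi^t(z).
\end{equation}
In particular $|\nabla F^t|\le2e^{-1/2}$ everywhere.

\begin{lemma}\label{lem:confine}
Suppose $|y_j^0|\le R_i$ for some $j$. Wherever the other points are, $|y_j^t|\le R_i$ for all $t$, and $|y_j^t|<1$ for all large $t$. If $|y_j^0|<1$, then $|y_j^t|<1$ for all $t$.
\end{lemma}
\begin{proof}
Let $r=|y_j^t|$. By \eqref{eq:rep} and $|w|\le W(1)$,
\begin{equation}\label{eq:radial}
|y_j^{t+1}|\le\big(1-\gamma_j\alpha_tk(y_j^t)\big)r+\gamma_j\alpha_tQW(1)=r-\gamma_j\alpha_t\big(W(r)-W(R_i)\big).
\end{equation}
The right side is strictly increasing in $r$. It equals $R_i$ at $r=R_i$ and is at most $1$ at $r=1$. So the point never leaves the closed ball of radius $R_i$, and never leaves the open unit ball once inside it.

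At $t=1$ the inequality \eqref{eq:radial} is strict, because $\pi^1$ has an atom at $y_j^1$ and $w(0)=0$. Hence $R':=|y_j^2|<R_i$. If $R'\ge1$, then from time $2$ on the norm decreases by at least $\gamma_j\eps(W(R')-W(R_i))>0$ per step, until it is below $1$.
\end{proof}

\subsection{One step of a generated point}
Let $\psi(y)=-\frac12\log(1-|y|^2)$ on the open unit ball, and note that $|y|^2\le2\psi(y)$. The next lemma uses only that $F^t=\kappa_tk+\int g_z\,d\pi^t$, where $0\le\kappa_t\le1-Q$ and $\pi^t$ is nonnegative with mass at most $Q$. The support of $\pi^t$ is arbitrary.

\begin{lemma}\label{lem:step}
Let $r=|y|\le1$, $0<\gamma\le1/4$ and $y^+=y+\gamma\nabla F^t(y)$. Write $g=g^t$, $G=\|g\|^2/Q$ and $\zeta=g(0)-g(y)$. Then
\begin{align}
|\nabla F^t(y)|^2&\le G+\kappa_tr^2k(y)^2,\label{eq:grad}\\
1-|y^+|^2&\ge\tfrac23(1-r^2)+\tfrac12\gamma r^2g(0),\label{eq:margin}\\
\psi(y^+)-\psi(y)&\le\gamma\big(-\zeta+\tfrac35G-\tfrac12\kappa_t\psi(y)\big)\qquad\text{if }r<1.\label{eq:psi}
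\end{align}
\end{lemma}
\begin{proof}
We have $|\nabla F^t(y)|\le\sqrt{QG}+\kappa_trk(y)$. Cauchy--Schwarz and $Q+\kappa_t\le1$ give \eqref{eq:grad}. Since $\|g_z\|^2=2g_z(0)\le2$, Cauchy--Schwarz with respect to $\pi^t$ also gives
\begin{equation}\label{eq:G}
G\le2g(0)\le2 .
\end{equation}

Let $s=1-r^2$. The central estimate follows from $k(y-z)=k(y)k(z)e^{y\cdot z}$ and the inequality $(1-x)e^x\le1$. For every $z\in\Real^d$,
\[
s\,g_z(y)-y\cdot\nabla g_z(y)=k(y)\big[1-(1-y\cdot z)e^{y\cdot z}k(z)\big]\ge k(y)g_z(0).
\]
Integrate against $\pi^t$ and use $k(y)\ge s+r^2/2$. This yields
\[
-y\cdot\nabla F^t(y)\ge s\zeta+\tfrac12r^2g(0)+\kappa_tr^2k(y).
\]
Now expand $s^+:=1-|y^+|^2=s-2\gamma\,y\cdot\nabla F^t(y)-\gamma^2|\nabla F^t(y)|^2$. Apply \eqref{eq:grad} and the bound $G\le sG+2r^2g(0)$, which follows from \eqref{eq:G}. With $\xi=2\gamma\zeta-\gamma^2G$, we obtain
\begin{align}
s^+&\ge s(1+\xi)+\gamma r^2\big[(1-2\gamma)g(0)+\kappa_tk(y)(2-\gamma k(y))\big]\notag\\
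&\ge s(1+\xi)+\gamma r^2\big[\tfrac12g(0)+\kappa_t\big].\label{eq:splus}
\end{align}
The last line uses $\gamma\le1/4$ and $3/5\le k(y)\le1$.

Next we bound $\xi$. From $e^x\ge1+x$,
\[
g_z(0)-g_z(y)\ge(1-k(y))(1-k(z))+w(y)\cdot w(z)\ge-1/e .
\]
So $\zeta\ge-1/e$, and $\xi\ge-\frac1{2e}-\frac18>-\frac13$. Together with \eqref{eq:splus}, this proves \eqref{eq:margin}. Moreover $|\zeta|\le r\|g\|\le\sqrt G\le\sqrt2$, so that
\[
\xi\le1,\qquad \xi^2\le(2+\sqrt2/4)^2\gamma^2G\le5.6\,\gamma^2G .
\]

Let $r<1$ and $\varrho=\gamma\kappa_t/2$. By \eqref{eq:splus}, the bound $1+\xi\le2$ and the weighted AM--GM inequality,
\[
s^+\ge(1+\xi)\big((1-\varrho)s+\varrho\big)\ge(1+\xi)s^{1-\varrho}.
\]
For $\xi\ge-1/3$ we have $\log(1+\xi)\ge\xi-\frac23\xi^2$. Indeed, the difference has derivative $\xi(1+4\xi)/(3+3\xi)$, vanishes at $0$, and is positive at $-1/3$. Taking logarithms therefore gives
\[
\psi(y^+)-(1-\varrho)\psi(y)\le-\tfrac12\xi+\tfrac13\xi^2\le-\gamma\zeta+\big(\tfrac12+\tfrac{5.6}3\big)\gamma^2G\le-\gamma\zeta+\tfrac35\gamma G,
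\]
which is \eqref{eq:psi}.
\end{proof}

\subsection{A Lyapunov function}
At a time $t\ge1$ when all points lie in the open unit ball, define
\[
\Psi_t=\frac1h\sum_j\psi(y_j^t),\qquad M_t=\sum_jq_j\psi(y_j^t),\qquad E_t=\|u^t-u^{t-1}\|^2,
\]
\[
\Lambda_t=\Psi_t+\Big(\frac\beta{2\eps}+\frac1{12}\Big)\|g^{t-1}\|^2+3E_t .
\]

\begin{lemma}\label{lem:lyap}
At every such time,
\begin{equation}\label{eq:lyap}
\Lambda_{t+1}\le\Lambda_t-\tfrac1{12}\|g^{t-1}\|^2-E_t-\tfrac18\kappa_tM_t\le\big(1-\tfrac18\alpha_t\theta\big)\Lambda_t .
\end{equation}
\end{lemma}
\begin{proof}
The reproducing property gives $\langle g^t,u^t\rangle=\sum_jq_j(g^t(0)-g^t(y_j^t))$. Summing \eqref{eq:psi} over $j$ and using $\gamma_j/h=q_j$, we get
\begin{equation}\label{eq:A}
\Psi_{t+1}-\Psi_t\le-\langle g^t,u^t\rangle+\tfrac35\|g^t\|^2-\tfrac12\kappa_tM_t .
\end{equation}
The map $z\mapsto g_z$ is $1$-Lipschitz. By Cauchy--Schwarz and \eqref{eq:grad},
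\begin{equation}\label{eq:B}
E_{t+1}\le\Big(\sum_jq_j|y_j^{t+1}-y_j^t|\Big)^2\le\frac1{16}\sum_jq_j|\nabla F^t(y_j^t)|^2\le\frac1{16}\big(\|g^t\|^2+2\kappa_tM_t\big).
\end{equation}
By \eqref{eq:rep}, $u^{t-1}=g^t+\frac\beta\eps(g^t-g^{t-1})$. We also have $2\langle g^t,g^t-g^{t-1}\rangle\ge\|g^t\|^2-\|g^{t-1}\|^2$ and $\langle g^t,u^t-u^{t-1}\rangle\ge-\frac18\|g^t\|^2-2E_t$. Hence
\begin{equation}\label{eq:C}
\langle g^t,u^t\rangle\ge\tfrac78\|g^t\|^2+\frac\beta{2\eps}\big(\|g^t\|^2-\|g^{t-1}\|^2\big)-2E_t .
\end{equation}
Insert \eqref{eq:A}--\eqref{eq:C} into $\Lambda_{t+1}-\Lambda_t$. The terms with $\beta/(2\eps)$ cancel, and the coefficient of $\|g^t\|^2$ is
\[
-\tfrac78+\tfrac35+\tfrac1{12}+\tfrac3{16}=-\tfrac1{240}<0 .
\]
The remaining terms give the first inequality in \eqref{eq:lyap}. The second follows term by term from $\frac\beta{2\eps}+\frac1{12}\le\frac1{2\eps}$, $\theta\le\eps\le1$ and $\kappa M_t\ge\theta\Psi_t$.
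\end{proof}

\subsection{Parts (b), (c) and (d)}
\textbf{Part (b):} By Lemma~\ref{lem:confine}, inequality \eqref{eq:lyap} holds for all large $t$. Since $\Lambda_t\ge0$, we get $\sum_t\|g^t\|^2<\infty$. Thus $F^t\to\kappa k$, and $u^t=(g^{t+1}-\beta g^t)/\eps\to0$. In particular $u^t(0)=\sum_jq_j(1-k(y_j^t))\to0$, so every $y_j^t$ tends to $0$.

\textbf{Part (c):} Let $z$ be an eigenvalue of $A$ with complex eigenvector $(v_0,v)$. If $v=0$, the second block row forces $v_0=0$. So we may assume $|v|=1$. Eliminating $v_0$ and taking the inner product with $v$ shows that $z$ is a root of the real quadratic
\[
P(z)=(z-\beta)(z-1+B)+\eps S,\qquad B=\kappa\sum_j\gamma_j|v_j|^2,\qquad S=h|q^{\top}v|^2 .
\]
Here $0\le B\le1/4$ and $0\le S\le\sum_j\gamma_jq_j\le1/4$. If $\kappa>0$ or $|\Ni|=1$, then $B+S>0$. Consequently
\[
P(1)=\eps(B+S)>0,\qquad P(-1)>0,\qquad 0\le P(0)=\beta(1-B)+\eps S<1 .
\]
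These are the Schur--Cohn conditions for both roots of a monic real quadratic to lie in the open unit disk. As $0\le\beta<1$, we conclude that $\rhomax<1$.

Given $\rho>\rhomax$, choose an equivalent norm in which $J^*$ has operator norm less than $\rho$. In a neighborhood of the equilibrium, each step then multiplies the distance to the equilibrium by at most $\rho$. By (b), the trajectory eventually stays in this neighborhood.

\textbf{Part (d):} Now \eqref{eq:lyap} holds for all $t\ge1$. Since $g^0=0$ and $y_j^1=y_j^0$, we have $\Lambda_1=h^{-1}\sum_j\psi(y_j^0)$. Also $\sum_{l=1}^{t-1}\alpha_l\ge t-1/\eps$ and $\theta\le\eps$. Therefore
\[
\sum_j|y_j^t|^2\le2h\Lambda_t\le2h\,e^{(1-\theta t)/8}\Lambda_1 ,
\]
which is \eqref{eq:rate} for $t\ge1$. The case $t=0$ is immediate. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
We use the normalized system \eqref{eq:norm}. Points that start on a line through the origin stay on it, so we may take $d=1$, where $w=W$. In the construction, many light points move so slowly that they act for a long time as a fixed repeller. They push one heavier point far enough that its own history carries it away.

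\textbf{Construction:} Decreasing $R$ if necessary, assume $R_i<R<R_i+1$, and put $z_0=R-1\in(0,R_i)$. Since $W(R)<QW(1)$, we can fix $q\in(0,Q)$ and $0<\delta<\min\{z_0,1\}$ such that $(Q-q)W(R-z)\ge(1+\delta)W(R)$ whenever $|z-z_0|\le\delta$. For $0<z<R$, the ratio
\[
W(y-z)/W(y)=(1-z/y)e^{yz-z^2/2}
\]
is increasing in $y\ge R$. Hence
\begin{equation}\label{eq:push}
(Q-q)W(y-z)-W(y)\ge\delta W(y)\qquad\text{for }y\ge R,\ |z-z_0|\le\delta .
\end{equation}

Take $h=1/(4q)$ and $\eps=q/32$. Since $\sum_{l\ge1}l\beta^{l-1}=\eps^{-2}$, there is an integer $T\ge1$ with
\begin{equation}\label{eq:T}
\frac{q\eps}4\sum_{l=1}^Tl\beta^{l-1}\ge4 .
\end{equation}
Set
\[
v_*=\min\Big\{\frac{\eps\delta}4W(R+T),\ \frac{W(T)}T\Big\}>0 .
\]
Choose an integer $T_1>T$ with $W(R+T_1v_*)\le v_*$, and then an integer $n\ge\max\{1/q,\,2hT_1/\delta\}$.

Place one point of normalized mass $q$ at $y^0=R$, and $n$ points of normalized mass $(Q-q)/n$ at $z_0$. The first point has $\gamma=1/4$ and the others have $\gamma\le h/n\le1/4$, so \eqref{eq:step} holds. The light points always share a position $z^t$. They move by at most $2h/n$ per step, so $|z^t-z_0|\le\delta$ for $t\le T_1$. By Lemma~\ref{lem:confine}, $z^t\le R_i<R$ for all $t$.

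\textbf{Escape:} By \eqref{eq:rep}, the velocity $v^t=y^{t+1}-y^t$ of the first point satisfies $|v^t|\le1$, $v^0=0$, and
\begin{equation}\label{eq:vel}
v^t=\frac\eps4\sum_{l=1}^t\beta^{l-1}\big[(Q-q)W(y^t-z^{t-l})-W(y^t)\big]+\frac{q\eps}4\sum_{l=1}^t\beta^{l-1}W(y^t-y^{t-l}).
\end{equation}
We show by induction that $v^t\ge v_*$ for all $t\ge1$. Assume this at times $1,\dots,t-1$. Then $R+(t-1)v_*\le y^t\le R+t$, and every summand in the second term of \eqref{eq:vel} is nonnegative.

If $t\le T$, then \eqref{eq:push} gives $v^t\ge\frac{\eps\delta}4W(y^t)\ge v_*$.

If $t>T$, then $lv_*\le y^t-y^{t-l}\le T$ for $1\le l\le T$. Since $W$ is unimodal on $[0,\infty)$ and $lv_*\le W(T)<1$,
\[
W(y^t-y^{t-l})\ge\min\{W(lv_*),W(T)\}\ge lv_*/2 .
\]
By \eqref{eq:T}, the second term of \eqref{eq:vel} is at least $2v_*$. For $t\le T_1$ the first term is nonnegative, by \eqref{eq:push}. For $t>T_1$ it is at least $-W(y^t)\ge-v_*$, because $y^t>z^{t-l}$ and $y^t\ge R+T_1v_*$. In both cases $v^t\ge v_*$. Thus $y^t\ge R+(t-1)v_*$ for all $t$. \qed

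\section{Proof of Theorem~\ref{thm:full}}\label{app:full}
In this appendix $O(\cdot)$ hides a factor $\tau^{-C_0}$ with $C_0$ universal. Since $\tau\le1/4$, this includes numerical constants. For a $\tau$-regular index with $\Delta_i\ge0$, the quantities $1/\eps$, $1/p_i$, $1/q_j$, $h$, $1/h$ and $|\Ni|$ are all $O(1)$. Put $\omega=e^{-D^2/4}$. By taking $C$ large, we can make $\omega$ smaller than any fixed power of $\tau$.

The derivatives of $k$ of order at most four have operator norm at most a numerical constant times $(1+|y|)^4k(y)$, in every dimension. They are therefore $O(\omega)$ on $\{|y|\ge D-2\}$.

For the cluster $\Ni$, define $y_j^t$, $\pi^t$, $g^t$, $u^t$ and $\Lambda_t$ as in Appendix~\ref{app:main}, using the trajectory of the full system, and put $F^t=\kappa_tk+g^t$. The discriminator update is linear, so
\[
y_j^{t+1}=\hat y_j^{t+1}+\gamma_jZ^t(y_j^t),\qquad \hat y_j^{t+1}:=y_j^t+\gamma_j\nabla F^t(y_j^t).
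\]
Here $Z^t$ is the gradient of a combination of translates of $k$. They are centered at the other true points and at past positions of the other generated points, and their total absolute weight is at most $2/p_i$. Thus $Z^t=O(\omega)$ on the unit ball as long as these centers have norm at least $D-1$. Lemma~\ref{lem:step} applies to $\hat y_j^{t+1}$.

\textbf{Step 1: distance from the barrier.} Let $\mathcal B=\{y:1-|y|^2\ge\tau^3/50\}$. We claim that $y_j^t,\hat y_j^t\in\mathcal B$ for all $t\ge2$. We argue by induction, in case (b) for all clusters at once. Suppose that the points have stayed in their closed unit balls up to time $t\ge1$. This is true for $t=1$ because $f^0=0$. The bound $Z=O(\omega)$ then holds up to time $t$.

If $|y_j^t|\le0.9$, then \eqref{eq:margin} gives $1-|\hat y_j^{t+1}|^2\ge0.1$. Otherwise $|y_j^{t-1}|\ge1/2$, because a step has length at most $\frac12e^{-1/2}+O(\omega)\le0.4$. In that case
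\[
g^t(0)\ge\eps q_j(1-e^{-1/8})\ge\tau^2/10,
\]
and \eqref{eq:margin} gives $1-|\hat y_j^{t+1}|^2\ge\tau^3/25$. Since $|y_j^{t+1}-\hat y_j^{t+1}|=O(\omega)$, the claim follows. On the convex set $\mathcal B$, the function $\psi$ and its first two derivatives are $O(1)$. In particular $\Lambda_2=O(1)$.

\textbf{Step 2: the perturbed Lyapunov inequality.} Let $t\ge2$, and let $\bar Z_t$ be the supremum of $|Z^t|$ on the unit ball. We repeat the proof of Lemma~\ref{lem:lyap}. Inequality \eqref{eq:C} is unchanged. By the mean value theorem, the right side of \eqref{eq:A} gains the term
\[
\mathcal E_t=\frac1h\sum_j\big(\psi(y_j^{t+1})-\psi(\hat y_j^{t+1})\big)=\sum_jq_j\nabla\psi(\bar y_j)\cdot Z^t(y_j^t),
\]
where $\bar y_j$ lies between $\hat y_j^{t+1}$ and $y_j^{t+1}$. Since $|\nabla F^t|\le\|g^t\|+\kappa$, the right side of \eqref{eq:B} gains a term
\[
\mathcal E_t'=O\big(\bar Z_t(\|g^t\|+\kappa+\bar Z_t)\big).
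\]
So both upper bounds in \eqref{eq:lyap} hold after adding $\mathcal E_t+3\mathcal E_t'$.

\textbf{Step 3: part (a).} Both errors are $O(\omega)$, so $\Lambda_{t+1}\le(1-\alpha_t\theta/8)\Lambda_t+O(\omega)$. Because $\sum_t(1-\alpha_t)=1/\eps\le1/\theta$, a product of $m$ consecutive factors $1-\alpha_t\theta/8$ is at most $e^{(1-\theta m)/8}$. Hence $\Lambda_t=O(e^{-\theta t/8}+\omega/\theta)$ for $t\ge2$. The bound $\sum_j|y_j^t|^2\le2h\Lambda_t$ gives (a), the cases $t\le1$ being trivial.

\textbf{Step 4: the errors in part (b).} Here $\kappa=0$ in every cluster. The sets $\Ni$ are disjoint and carry total mass one, so they contain all generated points. Also $N_r\le1/\tau$. We add a cluster index where needed, and set
\[
\Gamma_t=\sum_i\|g_i^t\|^2\le2N_r,\qquad\bar\Lambda_t=\sum_i\Lambda_{i,t}.
\]
The field acting on cluster $i$ is
\[
Z^t(y)=\sum_{l\ne i}\frac{p_l}{p_i}\nabla g_l^t\Big(y+\frac{x_i-x_l}\sigma\Big).
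\]
We have $\nabla g_z(0)=-w(z)$, and $|z|^2\le3g_z(0)$ for $|z|\le1$. So in every cluster
\begin{equation}\label{eq:moments}
\Big|\int w\,d\pi^t\Big|+\int|z|^2d\pi^t\le4\|g^t\|,\qquad \Big|\sum_jq_jw(y_j^t)\Big|+\sum_jq_j|y_j^t|^2\le4\|u^t\| .
\end{equation}
For $|y'|\ge D-1$ and $|z|\le1$, Taylor's formula and $|z-w(z)|\le|z|^2$ give
\[
g_z(y')=w(z)\cdot\nabla k(y')+O(\omega|z|^2).
\]
The same expansion holds after one or two derivatives in $y'$. Integrating it and using \eqref{eq:moments}, we find that $Z^t$ and its Jacobian are $O(\omega\sqrt{\Gamma_t})$ on the unit ball. It follows that $\mathcal E_t'=O(\omega\Gamma_t)$ and $|\bar y_j-y_j^t|=O(\sqrt{\Gamma_t})$.

On $\mathcal B$ we have $\nabla\psi(y)=y/(1-|y|^2)=w(y)+O(|y|^2)$. Therefore, using \eqref{eq:moments} again,
\[
\mathcal E_t=\Big(\sum_jq_jw(y_j^t)\Big)\cdot Z^t(0)+O\Big(\omega\sqrt{\Gamma_t}\sum_jq_j|y_j^t|^2+\omega\Gamma_t\Big)=O\big(\omega\sqrt{\Gamma_t}\,\|u^t\|+\omega\Gamma_t\big).
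\]
Since $\|u^t\|\le(\|g^{t+1}\|+\|g^t\|)/\eps$, both errors are $O(\omega(\Gamma_t+\Gamma_{t+1}))$.

\textbf{Step 5: part (b).} Sum the inequality of Step 2 over the clusters. For $C$ large enough,
\[
\bar\Lambda_{t+1}\le\bar\Lambda_t-\tfrac1{12}\Gamma_{t-1}+\tfrac1{48}(\Gamma_t+\Gamma_{t+1})\qquad(t\ge2).
\]
Now sum over time. Since $\bar\Lambda_t\ge0$ and $\Gamma_t$ is bounded, the tails $S_t=\sum_{l\ge t}\Gamma_l$ are finite, and then
\begin{equation}\label{eq:tail}
S_{t-1}\le24\bar\Lambda_t\qquad(t\ge2).
\end{equation}
Thus every $g_i^t$ tends to $0$, and so does $f^t$. As in the proof of Theorem~\ref{thm:main}(b), it follows that $u_i^t\to0$ and $y_j^t\to0$.

If $N_g=N_r$, each cluster consists of a single point $y^t$ of normalized mass $1$. Then $\|u^t\|^2=2(1-k(y^t))\ge\frac23|y^t|^2$. Also $\psi(y)=O(|y|^2)$ on $\mathcal B$. Hence, for $t\ge2$,
\[
\bar\Lambda_t=O(\Gamma_{t-1}+\Gamma_t+\Gamma_{t+1})=O(S_{t-1}-S_{t+2}).
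\]
Combined with \eqref{eq:tail}, this gives $S_{t+2}\le(1-\tau^{C_1})S_{t-1}$ for a universal $C_1$. Finally $S_1=O(1)$, and the sum of $|y^t|^2$ over the clusters is $O(S_t)$. The geometric bound follows after enlarging $C$. \qed

\end{document}
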